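# A Short Proof for Robust Shortest Paths with Two Uncertain Multiplicative Cost Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kwon, Lee and Berglund studied the robust shortest path problem in which every arc cost is a product of two nonnegative uncertain factors, each with its own positive integer budget. They reduced it to at most $m^2+3m+1$ ordinary shortest path problems, where $m$ is the number of arcs. We give a short proof of this reduction by sorting and the intermediate value theorem, with no linearization, total unimodularity or linear programming duality. The proof lists the subproblems by one formula and shows that $(m+1)^2$ of them suffice.

**Keywords:** robust shortest path; budgeted uncertainty; fixed point

## 1 Introduction

Let $G(\mathcal N,\mathcal A)$ be a directed graph with $n$ nodes and $m\le n^2$ arcs. Let $\Omega\subseteq\{0,1\}^{\mathcal A}$ be the set of binary unit flows from a given origin to a given destination, which we assume is reachable. Our subject is the problem

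$$Z^*=\min_{x\in\Omega}R(x),\qquad R(x)=\max_{u\in U,\,v\in V}\ \sum_{e\in\mathcal A}(p_e+q_eu_e)(c_e+d_ev_e)x_e, \tag{1}$$

where

$$U=\Big\{u\in[0,1]^{\mathcal A}:\sum_e u_e\le\Gamma_u\Big\},\qquad V=\Big\{v\in[0,1]^{\mathcal A}:\sum_e v_e\le\Gamma_v\Big\}.$$

Throughout, $p_e,q_e,c_e,d_e$ are nonnegative and the budgets $\Gamma_u,\Gamma_v$ are positive integers. The model is due to Kwon, Lee and Berglund [3]. In their application, the two factors are the probability and the consequence of an accident involving hazardous materials.

With one uncertain factor and one budget $\Gamma$, Bertsimas and Sim [2] put a price on the budget and reduce the robust problem to $m+1$ nominal problems. For a fixed path, an optimal price is the $\Gamma$-th largest cost deviation on the path. The number of subproblems was lowered in [1, 4], and the method was extended to knapsack uncertainty in [5].

With two factors, the main result of [3, Theorems 2 and 3] is that (1) can be solved by enumerating $O(m^2)$ explicit pairs of prices and solving one shortest path problem for each, in $O(n^6)$ time overall. A further analysis brings the number of pairs down to $m^2+3m+1$ [3, Theorem 4]. We know of no proof other than the original one.

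We prove the result under the same assumptions, with $(m+1)^2$ pairs. The idea is to apply the rule "take the $\Gamma$-th largest" to each budget while the price of the other is held fixed. This makes each price a continuous function of the other, and the intermediate value theorem gives a consistent pair. The least fixed point yields a worst-case scenario, and it is determined by just two arcs.

Section 2 bounds the worst-case cost and examines a single arc. Section 3 gives the fixed point argument and the main theorem. These two sections are the whole proof. Section 4 recovers the formulation used in [3], compares the two proofs, and works through an example.

## 2 The Robust Problem with Priced Budgets

Put

$$a_e=q_ec_e,\qquad b_e=p_ed_e,\qquad r_e=a_e+b_e+q_ed_e .$$

The cost of arc $e$ is then $p_ec_e+h_e(u_e,v_e)$, where

$$h_e(\alpha,\beta)=a_e\alpha+b_e\beta+(r_e-a_e-b_e)\alpha\beta .$$

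From now on we regard $a_e,b_e,r_e$ and the nominal costs $p_ec_e$ as the data. About the first three we use only that

$$a_e\ge0,\qquad b_e\ge 0,\qquad r_e\ge a_e+b_e. \tag{2}$$

Charge a price $s$ per unit of $u$ and a price $t$ per unit of $v$. The *gain* $h_e(\alpha,\beta)-s\alpha-t\beta$ is affine in each of $\alpha$ and $\beta$. Its maximum over $[0,1]^2$ is therefore attained at a corner, and equals

$$g_e(s,t)=\max\{0,\ a_e-s,\ b_e-t,\ r_e-s-t\}. \tag{3}$$

We call the four corners *states*, and call a state *best* for $e$ if it attains this maximum. For $x\in\Omega$, write $P=\{e:x_e=1\}$ and

$$L(x,s,t)=\Gamma_us+\Gamma_vt+\sum_{e\in P}\big(p_ec_e+g_e(s,t)\big).$$

For all $s,t\ge0$, $u\in U$ and $v\in V$,

$$\sum_{e\in P}h_e(u_e,v_e)\ \le\ \sum_{e\in P}\big(g_e(s,t)+su_e+tv_e\big)\ \le\ \sum_{e\in P}g_e(s,t)+\Gamma_us+\Gamma_vt. \tag{4}$$

Hence $R(x)\le L(x,s,t)$. Our task is to find prices and a scenario for which both inequalities in (4) are equalities.

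To recognize best states, we define the *thresholds*

$$\sigma_e(t)=\operatorname{med}\{a_e,\ r_e-t,\ r_e-b_e\},\qquad \tau_e(s)=\operatorname{med}\{b_e,\ r_e-s,\ r_e-a_e\}, \tag{5}$$

where med is the median of three numbers. Thus $\sigma_e(t)$ is the projection of $r_e-t$ onto the interval $[a_e,r_e-b_e]$, and similarly for $\tau_e$. As functions on $\mathbb R$, the thresholds are nonnegative, bounded, nonincreasing, continuous and piecewise linear.

**Lemma 1.** *Let $(\alpha,\beta)$ be a state such that*

- *$\sigma_e(t)\ge s$ if $\alpha=1$, and $\sigma_e(t)\le s$ if $\alpha=0$;*
- *$\tau_e(s)\ge t$ if $\beta=1$, and $\tau_e(s)\le t$ if $\beta=0$.*

*If $(\alpha,\beta)$ is not best for $e$, then $\sigma_e(t)=s$, $\tau_e(s)=t$, $r_e=s+t$ and $\alpha\ne\beta$.*

*Proof.* The largest gain of a state with first coordinate 1, minus the largest gain of a state with first coordinate 0, is

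$$\max\{a_e,\ r_e-t\}-s-\max\{0,\ b_e-t\}=\sigma_e(t)-s .$$

Indeed, by (2), both sides equal $r_e-b_e-s$ when $t\le b_e$, and $\max\{a_e,r_e-t\}-s$ when $t\ge b_e$. So some best state has first coordinate $\alpha$. By symmetry, some best state has second coordinate $\beta$.

If $(\alpha,\beta)$ is not best, these two states are the opposite corners $(\alpha,1-\beta)$ and $(1-\alpha,\beta)$. Both values of each coordinate then occur in best states, so $\sigma_e(t)=s$ and $\tau_e(s)=t$. The two corners cannot be $(1,0)$ and $(0,1)$, because

$$0+(r_e-s-t)\ge(a_e-s)+(b_e-t)$$

would then make all four states best. They are therefore $(0,0)$ and $(1,1)$, which gives $r_e=s+t$ and $\alpha\neq\beta$. □

## 3 A Fixed Point Approach

Number the arcs $1,\dots,m$ so that $r_1\le\dots\le r_m$. Add an index $0$ with $a_0=b_0=r_0=0$, so that $\sigma_0=\tau_0=0$. We will enumerate the set $\Theta=\{(s_{ef},t_{ef}):0\le e,f\le m\}$ of nonnegative price pairs given by

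$$s_{ef}=\begin{cases}\sigma_e(r_f-a_f)&\text{if } e\le f,\\ \sigma_e(b_f)&\text{if } e>f,\end{cases}\qquad\qquad t_{ef}=\tau_f(s_{ef}). \tag{6}$$

Fix $x\in\Omega$, with arc set $P$. Let $\sigma(t)$ be the $\Gamma_u$-th largest of the numbers $\sigma_e(t)$, $e\in P$, counted with multiplicity. Let $\tau(s)$ be the $\Gamma_v$-th largest of the numbers $\tau_e(s)$, $e\in P$. We take $\sigma=\sigma_0$ if $|P|<\Gamma_u$, and $\tau=\tau_0$ if $|P|<\Gamma_v$.

**Lemma 2.** *If $0<r_1<\dots<r_m$, then some $(s,t)\in\Theta$ satisfies $s=\sigma(t)$ and $t=\tau(s)$.*

*Proof.* The function $\sigma\circ\tau$ is continuous and bounded on $\mathbb R$. Its set of fixed points is therefore compact, and is nonempty by the intermediate value theorem. Let $s$ be the least fixed point and put $t=\tau(s)$. It remains to show that $(s,t)\in\Theta$.

Finitely many piecewise linear functions keep a fixed order just to the left of $s$. Apply this first to the $\tau_f$ and then to the $\sigma_e\circ\tau$. We obtain indices $e,f\in\{0,\dots,m\}$ and $\delta>0$ such that $\tau=\tau_f$ and $\sigma\circ\tau=\sigma_e\circ\tau_f$ on $[s-\delta,s]$. For every real $z$,

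$$\begin{aligned}\sigma_e(\tau_f(z))&=\operatorname{med}\{\sigma_e(r_f-a_f),\ \sigma_e(r_f-z),\ \sigma_e(b_f)\}\\&=\operatorname{med}\{\sigma_e(r_f-a_f),\ z+r_e-r_f,\ \sigma_e(b_f)\}.\end{aligned}$$

The first equality holds because monotone functions preserve medians. The second holds because $\sigma_e(r_f-z)$ is the projection of $z+r_e-r_f$ onto $[a_e,r_e-b_e]$, an interval that contains the other two entries.

So $\sigma_e\circ\tau_f$ shifts its argument by $r_e-r_f$ and projects the result onto $I=[\sigma_e(r_f-a_f),\sigma_e(b_f)]$. If $e<f$, the shift is negative and the only fixed point is the left end of $I$. If $e>f$, the shift is positive and the only fixed point is the right end. If $e=f$, the fixed points are the points of $I$, and minimality forces $s$ to be the left end. In each case $s=s_{ef}$, and so $t=\tau_f(s)=t_{ef}$. □

At these prices, a worst-case scenario is found by sorting.

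**Theorem 1.** *For every $x\in\Omega$,*

$$R(x)=\min_{0\le e,f\le m}L(x,s_{ef},t_{ef}). \tag{7}$$

*Proof.* We may assume that $0<r_1<\dots<r_m$. Indeed, replacing each $r_e$ by $r_e+e\varepsilon$ with $\varepsilon>0$ achieves this and preserves (2) and the numbering. Both sides of (7) are continuous in $\varepsilon$, so the general case follows as $\varepsilon\to0$.

Take $(s,t)\in\Theta$ from Lemma 2. By (4), it suffices to show that $R(x)=L(x,s,t)$. At most one arc has $r_e=s+t$; call it *special*. Sort $P$ by decreasing $\sigma_e(t)$, breaking ties in favor of the special arc. Put $u_e=1$ on the first $\min\{\Gamma_u,|P|\}$ arcs and $u_e=0$ on all other arcs. Define $v$ in the same way from $\tau_e(s)$ and $\Gamma_v$.

Then $u\in U$ and $v\in V$. Each budget is either spent in full on $P$ or has price zero, so the second inequality in (4) is an equality.

Since $s=\sigma(t)$ and $t=\tau(s)$, the state $(u_e,v_e)$ satisfies the hypotheses of Lemma 1 for every $e\in P$. If it were not best, then $e$ would be special, with $\sigma_e(t)=s$, $\tau_e(s)=t$ and $u_e\ne v_e$. But the tie-breaking rule gives such an arc $u_e=v_e=1$. So every arc of $P$ is in a best state, and the first inequality in (4) is also an equality. □

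**Theorem 2.** *For nonnegative data and positive integer budgets,*

$$Z^*=\min_{(s,t)\in\Theta}\Big[\Gamma_us+\Gamma_vt+\min_{x\in\Omega}\sum_{e\in\mathcal A}\big(p_ec_e+g_e(s,t)\big)x_e\Big], \tag{8}$$

*and any $x$ attaining the right-hand side is optimal for (1). Thus (1) is solved by at most $(m+1)^2=O(n^4)$ shortest path problems with nonnegative arc lengths, in $O(n^6)$ time.*

*Proof.* Minimize (7) over $x$ and exchange the two minima to obtain (8). If $x$ and $(s,t)$ attain the right-hand side, then $R(x)\le L(x,s,t)=Z^*$, so $x$ is optimal. Once the arcs are sorted, each pair in (6) takes $O(1)$ arithmetic operations. Its arc lengths take $O(m)$ operations and are nonnegative by (3), so Dijkstra's algorithm solves the inner problem in $O(n^2)$ time. □

## 4 Comparison with the Existing Proof

We first check that Theorem 2 contains the enumeration theorem exactly as it is formulated in [3], where the prices are written $(\theta_u,\theta_v)$.

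The subproblems are the same. On the three ranges $t\ge r_e-a_e$, $\ b_e\le t\le r_e-a_e$ and $t\le b_e$, formula (3) reduces to

$$\max\{0,a_e-s\},\qquad\max\{0,r_e-s-t\},\qquad\max\{b_e-t,r_e-s-t\},$$

respectively. These are the six cases for the coefficient of $x_e$ in [3, Lemma 3].

To describe the prices enumerated there, let $e$ run over $0,\dots,m$ and put

$$X=\bigcup_e\{a_e,r_e-b_e\},\qquad Y=\bigcup_e\{b_e,r_e-a_e\},\qquad D=\bigcup_e\{r_e\}.$$

The set $\Theta_1\cup\Theta_2\cup\Theta_3$ of [3] consists of the nonnegative pairs that satisfy at least two of the conditions $s\in X$, $t\in Y$ and $s+t\in D$.

**Corollary 1** ([3, Theorem 2]). *Equation (8) also holds with $\Theta_1\cup\Theta_2\cup\Theta_3$ in place of $\Theta$.*

*Proof.* By (4), adding nonnegative pairs to $\Theta$ does not change the value in (8). So it suffices to show that each $(s,t)=(s_{ef},t_{ef})$ satisfies two of the three conditions. If $s\in X$, this holds because $t=\tau_f(s)$ either lies in $Y$ or equals $r_f-s$.

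If $s\notin X$, then $s=r_e-y$, where $y\in Y$ is the argument of $\sigma_e$ in (6). Hence $t$ is the projection of $y+r_f-r_e$ onto $[b_f,r_f-a_f]$. When $e\le f$, the point $y$ is the right end of this interval and $r_f\ge r_e$. When $e>f$, it is the left end and $r_f\le r_e$. Either way $t=y\in Y$ and $s+t=r_e\in D$. □

The proof in [3] has two parts. The first shows that pricing the budgets loses nothing. It uses the extreme point property of bilinear programs, linearizes the products $u_ev_e$, and proves total unimodularity by the Ghouila-Houri criterion. It then applies strong duality and eliminates four families of dual variables, through four allocation cases and six regions. Here this part is replaced by Lemma 1 and the scenario built in Theorem 1, which meets the bound (4) directly.

The second part locates the prices by decomposing the plane into cells. The count $m^2+3m+1$ then comes from a table of eleven intersection patterns. Here Lemma 2 shows at once that suitable prices exist and that they have the form (6). Our list is constructed differently from that table, and its size bound is smaller by $m$.

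Several ingredients have earlier sources. Pricing a budget and enumerating the price is the method of [2]. The subproblems, and the idea of obtaining candidate prices from pairs of arcs, come from [3]; the graphs of $\sigma_e$ and $\tau_e$ together form what that paper calls the interval diagram of an arc. Intersecting two decreasing response curves is a classical device in duopoly theory (see, for example, [7]), and removing ties by perturbation is standard. Finally, equality in (4) can be read as a competitive equilibrium in which the arcs buy two complementary indivisible goods. Sun and Yang [6] give a general existence theorem for markets of this kind. None of these results is used in Sections 2 and 3.

### 4.1 A Numerical Example

Consider the path $1,4,3,7,12,14,15$ in the test network of [3, Table 2], with $\Gamma_u=2$ and $\Gamma_v=3$. Its nominal cost is $9543$. Taking $e$ to be arc $(12,14)$ and $f$ to be arc $(1,4)$ in (6) gives $(s,t)=(3628,2212)$.

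Table 1: Thresholds and states at the prices $(3628,2212)$

| Arc | $a_e$ | $b_e$ | $r_e$ | $\sigma_e(t)$ | $\tau_e(s)$ | $(u_e,v_e)$ | $g_e(s,t)$ |
|---|---|---|---|---|---|---|---|
| (1,4) | 2046 | 2212 | 5126 | 2914 | 2212 | (0,1) | 0 |
| (4,3) | 684 | 1176 | 3456 | 1244 | 1176 | (0,0) | 0 |
| (3,7) | 672 | 940 | 1852 | 672 | 940 | (0,0) | 0 |
| (7,12) | 1295 | 430 | 3316 | 1295 | 430 | (0,0) | 0 |
| (12,14) | 1800 | 40 | 5840 | 3628 | 2212 | (1,1) | 0 |
| (14,15) | 2343 | 1400 | 7719 | 5507 | 4091 | (1,1) | 1879 |

In Table 1, the second largest $\sigma_e(t)$ is $s$ and the third largest $\tau_e(s)$ is $t$, as in Lemma 2. The special arc is $(12,14)$. The scenario found by sorting costs

$$9543+2212+5840+7719=25314,$$

and the upper bound is

$$L=2\cdot3628+3\cdot2212+9543+1879=25314.$$

This is the worst-case cost reported in [3, Table 3].

## 5 Conclusions

For nonnegative data and positive integer budgets, problem (1) reduces to at most $(m+1)^2$ shortest path problems, the square of the Bertsimas–Sim count for one factor. The proof uses the product form of the costs only through the bilinearity of $h_e$ and the inequalities (2). The network enters only when the subproblems are solved, so (7) and (8) hold for every nonempty $\Omega\subseteq\{0,1\}^m$.
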